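\documentclass[leqno,12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\lT}{\mathcal T}
\newcommand{\lC}{\mathcal C}
\newcommand{\lA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Existence and Nonexistence of Classical Optimal Designs for Stationary Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the maximization of the energy in stationary diffusion, over arrangements of several anisotropic materials in prescribed amounts, has a classical solution, one that contains no composites. Such solutions are commonly regarded as exceptional.

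We prove that they are typical. On every bounded domain, in every dimension, and for any number of materials and state equations, the unrelaxed problem is well posed for a dense $G_\delta$ set of sources in $H^{-1}$. For one state equation we find the regularity at which this ends. Well-posedness remains generic in $L^2$ and in the Sobolev and little H\"older spaces of every order below one, whereas in $H^1$ or $C^1$ the sources that admit a classical solution are nowhere dense. The classical design of a generic $L^2$ or H\"older source has infinite perimeter.

For a constant source and at least three materials, we show that a classical solution exists if and only if the domain is a ball or an annulus. With two materials this is false.
\end{abstract}

\section{Introduction}

In an optimal design problem one distributes several materials, available in given amounts, over a fixed body so as to optimize a functional of the solution of a state equation. Optimizing sequences tend to mix the materials on ever finer scales, and since the work of Murat and Tartar \cite{MT} it has been customary to admit the resulting composites as generalized designs; see \cite{A}. An optimal design made of pure materials only is called classical.

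This paper concerns the maximization of a weighted sum of energies for $m$ stationary diffusion equations and $N$ anisotropic materials. When $m=1$ the relaxed problem can be written in terms of the local proportions alone \cite{Ta1,CDbook}. When $m>1$ it involves the G-closure of the materials, which is not known in general.

The known examples of classical solutions rely largely on symmetry. For two isotropic materials they were found on a ball in \cite{MT}, for several radial sources in \cite{V}, and on an annulus in \cite{KV}. Grbac, Ivec and Vrdoljak \cite{GIV}, whose paper is our starting point, set out to identify the situations in which the optimal design is classical, and solved the radial problem on a ball for arbitrary $m$ and $N$.

In the opposite direction, composites appear on a square with a constant source \cite{GKR}. For two isotropic materials and one source in $W^{1,1}\cap L^2$, a classical solution forces the optimal flux to be curl free. If the source is constant and the domain is $C^{1,1}$ and simply connected, with connected boundary, the domain must then be a ball. These results are due to Casado-D\'iaz \cite{CD} (see also \cite{CCV}), and the last one goes back to \cite{MT} for smooth interfaces. They support the common view that classical solutions are rare.

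Our aim is to show that the truth of this view depends on the regularity of the source, and to locate the transition. We prove three results.
\begin{enumerate}
\item For arbitrary $m$, $N$ and domain, and for a dense $G_\delta$ set of sources in $H^{-1}$, the space used in \cite{GIV}, a classical solution exists. Its partition of the domain is unique, and every maximizing sequence of partitions converges to it strongly (Theorem \ref{tm:multi}). No information on the G-closure is needed.
\item For $m=1$ the transition occurs at exactly one derivative (Theorem \ref{tm:single}). The same conclusion holds for generic sources in $L^2$, in $C(\overline\Omega)$, in $H^s$ for every $s<1$ and in the little H\"older spaces of every exponent below one. In $H^1$ and $C^1$ there is no classical solution for an open dense set of sources.
\item For a constant source and $N\ge3$, balls and annuli are the only Lipschitz domains with a classical solution (Theorem \ref{tm:radial}). Nothing is assumed about the topology of the domain or the regularity of the interfaces.
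\end{enumerate}

Generic solvability of nonconvex problems under perturbations in the energy space is an old idea \cite{As,Ba}. In optimal design it was used by Tartar \cite{Ta2} and by Lipton and Velo \cite{LV}, who obtained strong convergence of the gradients for the cost $\int|\nabla u-\nabla u_0|^2$ and generic targets $u_0\in H^1_0$. Our first result belongs to this line of thought. Density results in which a nonlinear lower order term is perturbed can be found in \cite{CM,CP}. The abstract argument does not suffice for spaces that embed compactly in $H^{-1}$. There we combine it with a lamination along the level sets of a nonsmooth optimal state, which is the main new construction. The use of points of continuity to exclude oscillations is borrowed from the theory of differential inclusions \cite{K}. The nonexistence results build on \cite{CD}, and the third result also uses a symmetry theorem of Reichel \cite{R}.

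Section 2 states the problems and collects the facts we need from \cite{GIV}. Section 3 studies the optimal value as a function of the source. The three results are proved in Sections 4, 5 and 6, and Section 7 contains two examples.

\section{The Problem and Its Relaxations}

Throughout, $\Omega\subset\R^d$, $d\ge2$, is bounded, open and connected. We are given $N\ge2$ symmetric positive definite matrices $M_j$ and amounts $q_j>0$ with $\sum_jq_j=|\Omega|$. Let $a_j$ be the smallest eigenvalue of $M_j$. As in \cite{GIV}, we assume that
\begin{equation}\label{order}
a_1<a_2<\dots<a_N .
\end{equation}
The admissible local proportions form the convex, weakly-$*$ compact set
\[
\lT=\Big\{\theta\in L^\infty(\Omega;[0,1]^N):\ \sum_j\theta_j=1,\ \int_\Omega\theta_j=q_j\Big\}.
\]
An element of $\lT$ is \emph{classical} if its components take only the values $0$ and $1$. A convex set of classical elements contains at most one point, and weak-$*$ convergence in $\lT$ to a classical limit implies convergence in $L^1$.

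Let $\lC$ be the set of pairs $(\chi,A)$ with $\chi\in\lT$ classical and $A=\sum_j\chi_jR^\top M_jR$ for a measurable field $R$ of rotations. Given $f\in H^{-1}(\Omega;\R^m)$, the state $u\in H^1_0(\Omega;\R^m)$ solves $-\dv(A\nabla u_i)=f_i$, $i=1,\dots,m$. A weight $\mu_i$ in front of the $i$-th energy can be absorbed by replacing $f_i$ with $\sqrt{\mu_i}f_i$, so we take all weights equal to one. Writing $A\nabla v:\nabla v=\sum_iA\nabla v_i\cdot\nabla v_i$, the unrelaxed problem is
\begin{equation}\label{C}\tag{C}
J(A):=\dual fu=\max_{v\in H^1_0}\Big(2\dual fv-\int_\Omega A\nabla v:\nabla v\Big)\to\max,\qquad(\chi,A)\in\lC .
\end{equation}
We denote the supremum by $V(f)$. The relaxed problem is
\begin{equation}\label{A}\tag{A}
J(A)\to\max,\qquad(\theta,A)\in\lA,
\end{equation}
where $\lA$ is the closure of $\lC$ under weak-$*$ convergence of proportions and $H$-convergence of conductivities. The set $\lA$ is compact, and the solutions of \eqref{A} are the limits of maximizing sequences of \eqref{C}.

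We put $\|v\|=\|\nabla v\|_2$ and write $\|\cdot\|_{-1}$ for the dual norm. Further, $(\curl b)_{ik}=\partial_ib_k-\partial_kb_i$, $\delta_yg=g(\cdot+y)-g$, and $\omega_\eps$ is a standard even mollifier supported in the ball of radius $\eps$.

For the rest of this section let $m=1$, and put $\rho(\theta)=\sum_j\theta_j/a_j$. Consider the problem
\begin{equation}\label{T}\tag{T}
\dual fu\to\max,\qquad \theta\in\lT,\quad u\in H^1_0(\Omega),\quad\nabla u=\rho(\theta)\sigma,\quad-\dv\sigma=f .
\end{equation}
We shall use the following facts; see \cite[Sections 2--4]{GIV} and \cite{Ta1,CDbook}.
\begin{enumerate}
\item[(P1)] The maximum in \eqref{T} is attained, on a convex set, and equals $V(f)$. If $(\theta,A)$ solves \eqref{A}, then $\theta$ solves \eqref{T}.
\item[(P2)] All solutions of \eqref{T} have the same flux, denoted by $\sigma_f$. An element $\theta\in\lT$ with flux $\sigma$ solves \eqref{T} if and only if it maximizes $\theta'\mapsto\int\rho(\theta')|\sigma|^2$ on $\lT$.
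\item[(P3)] Let $c_0=\infty$ and $c_j=\min\{c\ge0:|\{|\sigma_f|>c\}|\le q_1+\dots+q_j\}$. Every solution of \eqref{T} satisfies $\theta_j=0$ a.e.\ outside $\{c_j\le|\sigma_f|\le c_{j-1}\}$.
\end{enumerate}
A classical solution of \eqref{T} gives a solution of \eqref{C}, by rotating an eigenvector for $a_j$ into the direction of $\sigma_f$. Hence \eqref{C} is solvable if and only if \eqref{T} has a classical solution.

\section{Interpretation through the Optimal Value}

Let $E:H^1_0\to\R$ satisfy $E(v)\ge a\|v\|^2-C$ with $a>0$, and define
\[
W(f)=\sup_{v}\big(2\dual fv-E(v)\big),\qquad D(f,v)=W(f)-2\dual fv+E(v)\ge0 .
\]
We call $D(f,v)$ the \emph{defect} of $v$. We have $W=V$ if $E=E_C$, and also, by (P1), if $m=1$ and $E=E_T$, where
\[
E_C(v)=\inf_{(\chi,A)\in\lC}\int_\Omega A\nabla v:\nabla v,\qquad E_T(v)=\inf_{\theta\in\lT}\int_\Omega\frac{|\nabla v|^2}{\rho(\theta)} .
\]
The function $W$ is convex, and it is bounded, hence Lipschitz, on bounded subsets of $H^{-1}$. Therefore the sets
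\[
U(f)=\{u\in H^1_0:\ W(f')\ge W(f)+2\dual{f'-f}u\ \text{ for all }f'\in H^{-1}\}
\]
are nonempty, and uniformly bounded when $f$ is bounded. The set $U(f)$ contains every $v$ with $D(f,v)=0$. Moreover,
\begin{equation}\label{mono}
\dual{f'-f}{u'-u}\ge0\qquad\text{for }u\in U(f),\ u'\in U(f').
\end{equation}

Let $X$ be a Banach space that contains $C_c^\infty(\Omega;\R^m)$ and embeds continuously in $H^{-1}$. We call $f\in X$ \emph{stable in $X$} if the diameter in $H^1_0$ of $U(B_X(f,r))$ tends to zero with $r$. The next lemma is a version of the generic continuity of monotone maps, proved by the usual slicing argument \cite{P}.

\begin{lemma}\label{lem:stable}
The stable sources form a dense $G_\delta$ subset of $X$.
\end{lemma}

\begin{proof}
By Baire's theorem it is enough to find, in any open ball $B\subset X$, nonempty open sets whose images under $U$ have arbitrarily small diameter. Let $R=\sup\{\|u\|:u\in U(B)\}$, which we may assume positive, and let $0<\kappa<R$. Choose $f_0\in B$, $u_0\in U(f_0)$ and $g\in C_c^\infty$ with $\|g\|_{-1}=1$ and $\dual g{u_0}>R-\kappa$. Take $t>0$ such that $f_1=f_0+tg\in B$. For $f\in B$ and $u\in U(f)$, inequality \eqref{mono} gives
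\[
t\dual g{u-u_0}\ge-2R\|f-f_1\|_{-1}.
\]
Thus $\dual gu>R-\kappa$ whenever $f$ is close to $f_1$. Any two such elements $u,u'$ satisfy $\|u-u'\|^2\le4R^2-\|u+u'\|^2\le8R\kappa$.
\end{proof}

\begin{lemma}\label{lem:defect}
Suppose that $U(B_X(f,2r))$ has diameter at most $\delta$. If $\|f'-f\|_X<r$, $u'\in U(f')$ and $\|g\|_X<r$, then
\begin{equation}\label{defect}
2\dual g{v-u'}\le D(f',v)+2\delta\|g\|_{-1}\qquad\text{for every }v\in H^1_0 .
\end{equation}
In particular, if $f$ is stable in $H^{-1}$ and $D(f,v_n)\to0$, then $v_n$ converges in $H^1_0$ to the only element of $U(f)$.
\end{lemma}

\begin{proof}
For $u''\in U(f'+g)$ we have
\[
W(f')-D(f',v)+2\dual gv\le W(f'+g)\le W(f')+2\dual g{u''},
\]
and $\|u''-u'\|\le\delta$. This proves \eqref{defect}. If $X=H^{-1}$ and $f'=f$, maximizing over $\|g\|_{-1}=r/2$ gives $\|v-u'\|\le D(f,v)/r+\delta$.
\end{proof}

\section{Multiple State Problems}

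We say that \eqref{C} is \emph{well posed} for $f$ if it has a solution $(\chi,A)$, with state $u$, such that every maximizing sequence $(\chi_n,A_n)$, with states $u_n$, satisfies $\chi_n\to\chi$ in $L^1$ and $u_n\to u$ in $H^1_0$. In that case every solution of \eqref{A} has the classical proportion $\chi$ and the state $u$. The rotation field need not be unique.

\begin{theorem}\label{tm:multi}
For any $m\ge1$, problem \eqref{C} is well posed for all $f$ in a dense $G_\delta$ subset of $H^{-1}(\Omega;\R^m)$.
\end{theorem}

\begin{proof}
We take $E=E_C$, which is continuous on $H^1_0$. Let $f$ be stable in $H^{-1}$ and $U(f)=\{u\}$. By Lemma \ref{lem:defect} and continuity, $D(f,u)=0$. For a maximizing sequence we have $D(f,u_n)\le V(f)-J(A_n)\to0$, so $u_n\to u$ in $H^1_0$.

\emph{Step 1: existence.} Put $Q=\sum_i\nabla u_i\otimes\nabla u_i$. Choose measurably a minimizer $B_j(x)$ of $\tr(BQ(x))$ among the rotations $B$ of $M_j$. Let $\lT^*$ be the set of minimizers on $\lT$ of the linear functional
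\[
F(\theta)=\int_\Omega\sum_j\theta_j\tr(B_jQ).
\]
If $\theta\in\lT$ is not classical, there are $i\ne j$, $t>0$ and a set $S\Subset\Omega$ of positive measure on which $\theta_i,\theta_j\ge t$. Then
\begin{equation}\label{swap}
\theta\pm\varphi(e_i-e_j)\in\lT\qquad\text{whenever }|\varphi|\le t1_S,\ \int_\Omega\varphi=0 .
\end{equation}
So the extreme points of $\lT$, and hence those of its face $\lT^*$, are classical. By the Krein--Milman theorem, $\lT^*$ is the weakly-$*$ closed convex hull of its classical elements. In particular $E_C(u)=\min F$. For a classical $\chi\in\lT^*$ and $A=\sum_j\chi_jB_j$ we obtain
\[
V(f)\ge J(A)\ge2\dual fu-E_C(u)=V(f).
\]
Thus $(\chi,A)$ solves \eqref{C}, and its state is $u$.

\emph{Step 2: well-posedness if $\nabla u\ne0$ a.e.} By Step 1, the identity
\[
\int_\Omega\sum_j\theta_jB_j\nabla u:\nabla v=\dual fv,\qquad v\in H^1_0,
\]
holds for classical $\theta\in\lT^*$, and therefore for all $\theta\in\lT^*$. Suppose that some $\theta\in\lT^*$ is not classical. The functions in \eqref{swap} then belong to $\lT^*$, so $(B_i-B_j)\nabla u:\nabla v$ is a.e.\ constant on $S$ for each $v$. Taking $v$ linear near $S$ shows that $(B_i-B_j)\nabla u$ is constant on $S$, and taking $v$ quadratic shows that this constant is zero. Hence $B_i=B_j$ on the range of $Q$, a.e.\ in $S$.

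Minimality under rotations implies that $B_j$ commutes with $Q$. Moreover $B_j$ has an eigenvector for $a_j$ in the range of $Q\neq0$, since otherwise exchanging two vectors of a common eigenbasis would decrease $\tr(B_jQ)$. So $a_j$ is the smallest eigenvalue of $B_j$ on the range of $Q$. The same holds for $i$, whence $a_i=a_j$, contrary to \eqref{order}.

The convex set $\lT^*$ therefore consists of a single classical element $\chi$. For a maximizing sequence, the strong convergence of $u_n$ gives
\[
F(\chi_n)\le\int_\Omega A_n\nabla u:\nabla u\to2\dual fu-V(f)=\min F .
\]
Hence $\chi_n\to\chi$ weakly-$*$, and so in $L^1$.

\emph{Step 3: generically $\nabla u\ne0$ a.e.} Let $\mathcal G_n$ be the set of $f$ for which there is $\kappa>0$ such that $D(f,v)<\kappa$ implies $|\{\nabla v=0\}|<1/n$. This set is open, because functions of small defect are bounded, locally uniformly in $f$, and $D$ is Lipschitz in $f$ on bounded sets. It remains to prove that $\mathcal G_n$ is dense.

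For $\tau>0$ apply Section 3 to $E_\tau(v)=E_C(v)-2\tau\int|\nabla v|$, with defect $D_\tau$. For a dense set of $f$ there is $u$ such that $D_\tau(f,u)=0$, and $D_\tau(f,v_k)\to0$ implies $v_k\to u$. Since $E_C$ is an infimum of uniformly bounded quadratic forms, for $v\in H^1_0$ and $t>0$ we have
\[
0\le E_\tau(u+tv)+E_\tau(u-tv)-2E_\tau(u)\le Ct^2\|v\|^2-4\tau t\int_{\{\nabla u=0\}}|\nabla v| .
\]
Letting $t\to0$ shows that $\nabla u\ne0$ a.e. Put $\tilde f=f-\tau\dv(\nabla u/|\nabla u|)$. Then $E_C(v)-2\dual{\tilde f}v\ge E_\tau(v)-2\dual fv$, with equality at $v=u$, so that $D(\tilde f,v)\ge D_\tau(f,v)$. Thus $D(\tilde f,v_k)\to0$ implies $v_k\to u$, and hence $|\{\nabla v_k=0\}|\to0$. This means that $\tilde f\in\mathcal G_n$. As $\|\tilde f-f\|_{-1}\le\tau|\Omega|^{1/2}$, the proof is complete.
\end{proof}

\begin{remark}
Assumption \eqref{order} was used only in Step 2. Generic existence of a classical solution, and strong convergence of the states, hold for arbitrary symmetric positive definite matrices $M_j$.
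\end{remark}

\section{Single State Problems}

From now on $m=1$. We call a Banach space $X$ \emph{admissible} if it contains $C_c^\infty(\Omega)$, embeds continuously in $H^{-1}(\Omega)$, and $X\cap C^\infty(\Omega)$ is dense in $X$. We call it \emph{subcritical} if, in addition, $g_n\to0$ in $X$ whenever the functions $g_n\in C_c^\infty(\Omega)$ are supported in a fixed compact set and
\begin{equation}\label{sub}
\|g_n\|_\infty\to0,\qquad\sup_n\|\nabla g_n\|_\infty<\infty .
\end{equation}
Examples of subcritical spaces are $L^p(\Omega)$ for $2\le p<\infty$, $C(\overline\Omega)$, $H^s(\Omega)$ for $0<s<1$, and the little H\"older space $c^{0,\gamma}(\overline\Omega)$ for $0<\gamma<1$, that is, the closure of the smooth functions in $C^{0,\gamma}(\overline\Omega)$. The spaces $H^k(\Omega)$ and $C^k(\overline\Omega)$, $k\ge1$, are admissible and are contained in $H^1_\loc(\Omega)$.

\begin{theorem}\label{tm:single}
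Let $X$ be an admissible space.
\begin{enumerate}
\item[(a)] If $X$ is subcritical, then \eqref{C} is well posed for all $f$ in a dense $G_\delta$ subset of $X$.
\item[(b)] The set $\mathcal Z=\{f\in X:\curl\sigma_f=0\}$ is closed and nowhere dense in $X$. Let $f\in X\setminus\mathcal Z$. If $f\in H^1_\loc(\Omega)$, then \eqref{C} has no solution. If $f\in H^s_\loc(\Omega)$ with $0\le s<1$, then \eqref{C} has no solution that satisfies
\begin{equation}\label{nik}
\|\delta_y\chi\|_{L^1(S)}=O(|y|^{1-s})\quad\text{as }y\to0,\ \text{ for every compact }S\subset\Omega .
\end{equation}
\end{enumerate}
\end{theorem}

For $s=0$, condition \eqref{nik} says that the phases have locally finite perimeter.

\begin{remark}
The threshold has a simple explanation. Where the optimal design is a composite, it is layered along the level sets of $u$. Moving these level sets back and forth with period and amplitude $\eps$ changes $\nabla u$ by an amount of order one, but creates a defect of order only $\eps^2$. A perturbation of the source with the same period and with amplitude $\lambda\eps$ gains energy of order $\lambda\eps^2$, and so prevails if $\lambda$ is large. Such perturbations satisfy \eqref{sub}, although they are not small in $C^1$. A source that is stable in a subcritical space should therefore leave no room for composites. The difficulty is that $\theta$ is merely measurable, and the level sets of $u$ need not be smooth.
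\end{remark}

\subsection{Regularity of the Optimal Flux}

The $H^1$ estimate and the curl condition in the next lemma extend results of \cite{CD} to several materials. We derive the chain rule by the commutator method of \cite{DL,CET}.

\begin{lemma}\label{lem:flux}
The map $f\mapsto\sigma_f$ is continuous from $H^{-1}$ to $L^2$. Let $\theta$ solve \eqref{T}, and put $\rho=\rho(\theta)$, $\sigma=\sigma_f$.
\begin{enumerate}
\item[(i)] If $f\in H^1_\loc$, then $\sigma\in H^1_\loc$, and for every smooth function $h$
\[
\curl(h(\rho)\sigma)=\big(h(\rho)-\rho h'(\rho)\big)\curl\sigma .
\]
\item[(ii)] If $f\in H^s_\loc$, $0\le s\le1$, and $\theta=\chi$ is classical and satisfies \eqref{nik}, then $\curl\sigma=0$. For $s=1$ condition \eqref{nik} always holds.
\end{enumerate}
\end{lemma}

\begin{proof}
We start from the identity
\begin{equation}\label{alg}
(\rho\sigma-\rho'\sigma')\cdot(\sigma-\sigma')=\tfrac12(\rho+\rho')|\sigma-\sigma'|^2+\tfrac12(\rho-\rho')(|\sigma|^2-|\sigma'|^2).
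\end{equation}
For solutions corresponding to sources $f$ and $f'$, the last term has nonnegative integral by (P2). Hence $\|\sigma_f-\sigma_{f'}\|_2^2\le a_N\dual{f-f'}{u-u'}$, which proves continuity.

By (P3), for $x,x'$ outside a null set, $|\sigma(x)|>|\sigma(x')|$ implies $\rho(x)\ge\rho(x')$. So \eqref{alg} also gives $a_N\,\delta_y\nabla u\cdot\delta_y\sigma\ge|\delta_y\sigma|^2$ a.e. Testing $-\dv\delta_y\sigma=\delta_yf$ with $\eta^2\delta_yu$, where $\eta\in C_c^\infty(\Omega)$, we get
\[
\|\eta\,\delta_y\sigma\|_2^2\le C|y|\big(\|\eta\,\delta_yf\|_2+|y|\big).
\]
Fix a compact set $S\subset\Omega$ and write $m_g(\eps)=\sup_{|y|\le\eps}\|\delta_yg\|_{L^2(S)}$. If $s=1$, then $m_\sigma=O(\eps)$, so $\sigma\in H^1_\loc$, while $m_\rho=o(1)$. If $s<1$ in (ii), then $\|\eta\,\delta_yf\|_2=o(|y|^s)$, so $m_\sigma^2=o(\eps^{1+s})$, while $m_\rho^2=O(\eps^{1-s})$. In all cases
\begin{equation}\label{small}
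m_\rho(\eps)\,m_\sigma(\eps)=o(\eps).
\end{equation}

Let a subscript $\eps$ denote convolution with $\omega_\eps$. We have
\[
\partial_k\big(\rho_\eps\sigma_\eps-(\rho\sigma)_\eps\big)=(\sigma_\eps-\sigma)\partial_k\rho_\eps+(\rho_\eps-\rho)\partial_k\sigma_\eps-\int\partial_k\omega_\eps(y)\,\delta_{-y}\rho\,\delta_{-y}\sigma\,dy,
\]
and each term is bounded in $L^1(S)$ by $Cm_\rho m_\sigma/\eps$. Since $\rho\sigma$ is a gradient, it follows that $\curl(\rho_\eps\sigma_\eps)\to0$ in $L^1_\loc$. Passing to the limit in
\[
\curl(h(\rho_\eps)\sigma_\eps)=h'(\rho_\eps)\curl(\rho_\eps\sigma_\eps)+\big(h(\rho_\eps)-\rho_\eps h'(\rho_\eps)\big)\curl\sigma_\eps
\]
proves (i). For (ii), choose $h$ with $h(t)=a_jt$ near $t=1/a_j$ for each $j$. Then $h(\rho)=1$, and the last term is bounded by $C|\rho_\eps-\rho||\nabla\sigma_\eps|$, which tends to zero in $L^1_\loc$ by \eqref{small}.
\end{proof}

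\begin{remark}\label{rem:zero}
If $f$ is smooth, then $f=-\dv\sigma_f=0$ a.e.\ on $\{\sigma_f=0\}$, because $\sigma_f\in H^1_\loc$. Let $\eta\in C_c^\infty(\Omega)$. For all but countably many $t$, the source $f+t\eta$, and therefore its optimal flux, is nonzero a.e.\ on $\{\eta=1\}$. It follows that the open sets $\{f\in X:|\{\sigma_f=0\}|<1/n\}$ are dense in every admissible space $X$. Thus $\sigma_f\ne0$ a.e.\ for a dense $G_\delta$ set of $f\in X$.
\end{remark}

\subsection{Nonexistence of Classical Designs}

For $1\le k<N$, let $\Gamma_k$ be the set of points of $\Omega$ that lie in the closures of both $\{|\sigma_f|>c_k\}$ and $\{|\sigma_f|<c_k\}$. We use this notation only when $\sigma_f$ is continuous.

\begin{lemma}\label{lem:leaf}
Suppose that $\sigma=\sigma_f$ is smooth and curl free, $c_k>0$ and $x_0\in\Gamma_k$. Write $\sigma=\nabla w$ near $x_0$. Then $|\sigma|=c_k$ on the surface $\{w=w(x_0)\}$, in a neighbourhood of $x_0$.
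\end{lemma}

\begin{proof}
Take a coordinate box around $x_0$ with $w$ as the last coordinate. Since $\nabla u=\rho\nabla w$, both $u$ and $\rho$ depend only on $w$ in this box. By (P3), $\rho\ge1/a_k$ a.e.\ on the open set $\{|\sigma|>c_k\}$, and $\rho\le1/a_{k+1}$ a.e.\ on the open set $\{|\sigma|<c_k\}$. No level surface of $w$ in the box can meet both sets, since all nearby level surfaces would then do so too. The surface through $x_0$ is therefore a limit of surfaces on which $|\sigma|\ge c_k$, and also of surfaces on which $|\sigma|\le c_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:single}(b)]
By Lemma \ref{lem:flux}, we only have to show that $\mathcal Z$ has empty interior. Choose a connected open set $\Omega'\Subset\Omega$ with $|\Omega\setminus\Omega'|<\min_jq_j$, and $\eta\in C_c^\infty(\Omega)$ with $\eta=1$ on $\Omega'$. Suppose that $f$ is an interior point of $\mathcal Z$. By Remark \ref{rem:zero} we may assume that $f$ is smooth and that $\sigma_f\ne0$ a.e.\ in $\Omega'$. Then $\sigma_f$ is smooth, because $\Delta\sigma_f=-\nabla f$. Since $|\Omega'|>q_1$, there is $\kappa>0$ with $|\{|\sigma_f|>2\kappa\}|>q_1$. Hence $c_1>\kappa$ for all sources close to $f$.

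Take $\xi_1,\dots,\xi_{d+2}\in\R^d$ in general position, so that any $d$ of them are linearly independent and no two of the vectors $\xi_l$, $\xi_l\pm\xi_{l'}$ $(l<l')$ are parallel. Put
\[
\phi_n=n^{-k-1}\eta\sum_l\cos(n\xi_l\cdot x),\qquad f_n=f-\Delta\phi_n .
\]
By the closed graph theorem, the norm of $X$ is dominated by some $C^l$ norm on the smooth functions supported in $\supp\eta$. We can thus fix $k\ge2$ so that $f_n\to f$ in $X$. For large $n$ we have $f_n\in\mathcal Z$. Writing $\sigma_n=\sigma_{f_n}$, the field $\sigma_n-\sigma_f-\nabla\phi_n$ is then curl free and divergence free, hence harmonic, and it tends to zero in $L^2$. Consequently, on $\Omega'$ and for every $i\ge0$,
\begin{equation}\label{growth}
\nabla^i\sigma_n=\nabla^{i+1}\phi_n+O(1)=O(1+n^{i-k}).
\end{equation}

We claim that there is $x_n\in\Omega'$ with $|\sigma_n(x_n)|>\kappa$ such that
\begin{equation}\label{flat}
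(Y\cdot\nabla)^j|\sigma_n|^2(x_n)=0\quad\text{for all }j\ge1\text{ and all smooth fields }Y\perp\sigma_n .
\end{equation}
Let $c_1$ be the threshold for $f_n$. If $\Omega'\cap\{|\sigma_n|=c_1\}$ has positive measure, take a density point of this set; all derivatives of $|\sigma_n|^2$ vanish there. Otherwise the union of $\{|\sigma_n|>c_1\}$ and $\{|\sigma_n|<c_1\}$ is dense in $\Omega'$. Both sets meet $\Omega'$, by (P3) and the choice of $\Omega'$. By connectedness $\Gamma_1$ meets $\Omega'$, and Lemma \ref{lem:leaf} proves the claim.

Along a subsequence, $\sigma_n(x_n)\to p\ne0$ and $n\xi_l\cdot x_n\to\beta_l$ modulo $2\pi$. For $\tau\perp p$ take $Y=|p|^{-2}\big(|\sigma_n|^2\tau-(\sigma_n\cdot\tau)\sigma_n\big)$, so that $Y(x_n)\to\tau$. The left side of \eqref{flat} is the sum of $2\sigma_n\cdot\nabla^j\sigma_n[Y,\dots,Y]$ and of products, with bounded coefficients, of at least two derivatives of $\sigma_n$ whose positive orders add up to $j$. For $j>k$ these products are $O(n^{j-k-1})$ by \eqref{growth}. Dividing by $n^{j-k}$ and passing to the limit, we find that
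\[
\Phi(y)=\sum_l(p\cdot\xi_l)\sin(\beta_l+\xi_l\cdot y)
\]
satisfies $(\tau\cdot\nabla)^j\Phi(0)=0$ for all $j>k$. On the line $\R\tau$ the function $\Phi$ is thus a bounded polynomial. Hence $\Phi$ is constant on $p^\perp$.

However, $p\cdot\xi_l=0$ for at most $d-1$ indices, and at most one of the vectors $\xi_l$, $\xi_l\pm\xi_{l'}$ is parallel to $p$. So there is an index $l$ with $p\cdot\xi_l\ne0$ for which the projection of $\xi_l$ to $p^\perp$ is nonzero and differs from the projections of all $\pm\xi_{l'}$, $l'\ne l$. The corresponding term of $\Phi$ cannot cancel on $p^\perp$, which is a contradiction.
\end{proof}

\subsection{Lamination along Level Sets}

We next construct a substitute for $\varphi\dist(u,\eps\Z)$ when the amplitude $\varphi$ is differentiable only along the level sets of $u$.

\begin{lemma}\label{lem:lam}
Let $u\in H^1_0(\Omega)$ and $\nabla u=\rho\sigma$, where $1/a_N\le\rho\le1/a_1$ and $\sigma\in H^1_\loc$. Let $p\in\R^d\setminus\{0\}$ and $e=p/|p|$. Suppose that $\varphi:\Omega\to[0,1]$ is measurable, has compact support and vanishes where $|\sigma-p|>|p|/4$, and that $b=\varphi\nabla u$ satisfies $\curl b\in L^2$.

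Then for all small $\eps>0$ there are $\psi_\eps\in H^1_0(\Omega)$, supported within distance $C\eps$ of $\supp\varphi$, and measurable $\nu_\eps:\Omega\to\{-1,1\}$ such that
\begin{equation}\label{lam1}
0\le\psi_\eps\le\eps,\qquad\|\nabla\psi_\eps-\nu_\eps b\|_2\le C\eps ,
\end{equation}
with $C$ independent of $\eps$. Moreover, for every sufficiently small $\kappa>0$,
\begin{equation}\label{lam2}
\liminf_{\eps\to0}\|\nabla(\psi_\eps*\omega_{\kappa\eps})\|_2\ge\tfrac12\|b\cdot e\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} Extend $u$, $\varphi$ and $b$ by zero. Note that $|b|\le C\varphi$ and $b\cdot e\ge0$. For $j\in\Z$ put $S_j=\{j\eps<u<(j+1)\eps\}$ and $b_j=1_{S_j}b$. Since $b$ is parallel to $\nabla u$, we have $\curl(g(u)b)=g(u)\curl b$ for $g\in C_c^\infty(\R)$. Letting $g$ increase to an indicator function gives $\curl b_j=1_{S_j}\curl b$.

Let $L=2a_N/|p|$, and fix $\zeta\in C_c^\infty((-2L,2L);[0,1])$ with $\zeta=1$ on $[-L,L]$. Define
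\[
P_j^\pm(x)=\int_0^\infty\zeta(t/\eps)\,b_j(x\pm te)\cdot e\,dt\ge0 .
\]
These functions vanish outside the $2L\eps$-neighbourhood $K_\eps$ of $\supp\varphi$. From $\nabla(b_j\cdot e)=\partial_eb_j+(\curl b_j)e$ and an integration by parts in $t$, we see that $P_j^\pm\in H^1_0(\Omega)$ and
\begin{equation}\label{gradP}
\begin{split}
\nabla P_j^\pm(x)=\mp b_j(x)&\mp\frac1\eps\int_{L\eps}^{2L\eps}\zeta'(t/\eps)\,b_j(x\pm te)\,dt\\
&+\int_0^\infty\zeta(t/\eps)\,(\curl b_j)(x\pm te)\,e\,dt .
\end{split}
\end{equation}
We set
\[
\psi_\eps=\sum_j\psi_{\eps,j},\qquad\psi_{\eps,j}=\min\big\{P_j^+,\ P_j^-,\ 2\cdot1_{S_j}\dist(u,\eps\Z)\big\}.
\]
The third entry is a Lipschitz function of $u$. So $\psi_{\eps,j}$ belongs to $H^1_0(\Omega)$ and vanishes outside $S_j$, and $0\le\psi_\eps\le\eps$.

\emph{Proof of \eqref{lam1}.} We work with representatives of $u$ and $\sigma$ that are locally absolutely continuous on almost every line parallel to $e$, and discard the exceptional lines. For $x\in K_\eps$ let $I_x=\{x+te:|t|\le2L\eps\}$ and
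\[
G(x)=\int_{I_x}\big(|\nabla\sigma|+|\curl b|\big),\qquad\text{so that}\quad\|G\|_{L^2(K_\eps)}\le C\eps .
\]
We claim that for a.e.\ $x\in S_j\cap K_\eps$, with a suitable choice of sign,
\begin{equation}\label{point}
|\nabla\psi_{\eps,j}(x)\pm b(x)|\le CG(x).
\end{equation}
On the set of those $x$ for which $\varphi=0$ a.e.\ on $I_x$ we have $\psi_{\eps,j}=0$, and both terms on the left vanish a.e. At all other points
\[
|\sigma-p|\le|p|/4+G(x)\quad\text{on }I_x ,
\]
and we distinguish two cases.

If $G(x)>|p|/4$, then $|b|$, $|\nabla u|$ and $|\nabla P_j^\pm|$ are all at most $C(1+G(x))\le C'G(x)$ at $x$, and \eqref{point} follows.

If $G(x)\le|p|/4$, then $1/L\le\partial_eu\le C$ a.e.\ on $I_x$. The half segments $x\pm te$ therefore leave $S_j$ at times $t_\pm<L\eps$ and do not return. So the middle term of \eqref{gradP} vanishes, and
\begin{equation}\label{good}
P_j^\pm(x)=\int_0^{t_\pm}(\varphi\,\partial_eu)(x\pm te)\,dt .
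\end{equation}
This gives $P_j^+(x)\le(j+1)\eps-u(x)$ and $P_j^-(x)\le u(x)-j\eps$. The minimum defining $\psi_{\eps,j}(x)$ is thus attained by $P_j^+$ or $P_j^-$, and \eqref{point} follows from \eqref{gradP}.

The sets $S_j$ are disjoint, and $b=0$ a.e.\ on $\{u\in\eps\Z\}$. Hence \eqref{point} shows that the series for $\psi_\eps$ converges in $H^1_0$, and proves \eqref{lam1}.

\emph{Proof of \eqref{lam2}.} Let $\Lambda(t)=\dist(t,\Z)$. We first show that
\begin{equation}\label{saw}
\psi_\eps/\eps-\varphi\,\Lambda(u/\eps)\to0\quad\text{in }L^2 .
\end{equation}
Both terms are bounded, so it suffices to prove convergence at points $x$ that are Lebesgue points of $\varphi$ along their line. If $\varphi(x)=0$, then $P_j^\pm(x)=o(\eps)$ uniformly in $j$. If $\varphi(x)>0$ and $x\in S_j$, then \eqref{good} applies for small $\eps$, because $G(x)\to0$. It yields
\[
P_j^+(x)=\varphi(x)\big((j+1)\eps-u(x)\big)+o(\eps),\qquad P_j^-(x)=\varphi(x)\big(u(x)-j\eps\big)+o(\eps).
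\]
If $u(x)\in\eps\Z$, both terms in \eqref{saw} vanish at $x$. This proves \eqref{saw}.

Fix $\tau>0$ with $\tau\partial_eu\le1/4$ on $\{\varphi>0\}$. By \eqref{saw}, the continuity of translations and the convergence of the difference quotients of $u$,
\[
\eps^{-1}\delta_{\pm\tau\eps e}\psi_\eps=\varphi\,\big[\Lambda(u/\eps\pm\tau\partial_eu)-\Lambda(u/\eps)\big]+o(1)\quad\text{in }L^2(\R^d).
\]
The corners of $\Lambda$ are $1/2$ apart. So at each point of $\{\varphi>0\}$ the bracket has modulus $\tau\partial_eu$ for at least one of the two signs. The two left sides have equal norms, whence
\[
\liminf_{\eps\to0}\frac{\|\delta_{\tau\eps e}\psi_\eps\|_2}{\tau\eps}\ge\frac{\|b\cdot e\|_2}{\sqrt2}.
\]
Convolution with $\omega_{\kappa\eps}$ changes $\psi_\eps$ by at most $\kappa\eps\|\nabla\psi_\eps\|_2$ in $L^2$. The left side of \eqref{lam2} is therefore at least $\|b\cdot e\|_2/\sqrt2-2\kappa\|b\|_2/\tau$. Since $|b|\le2\,b\cdot e$, this gives \eqref{lam2} for small $\kappa$.
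\end{proof}

\subsection{Existence of Classical Designs}

To keep all $N$ volume constraints exactly, we need a description of the set $\rho(\lT)$. For $\rho\in L^\infty(\Omega)$ define
\[
\gamma_\rho(t)=\sum_jq_j(1/a_j-t)_+-\int_\Omega(\rho-t)_+,\qquad t\in\R .
\]
Then
\begin{equation}\label{major}
\rho\in\rho(\lT)\iff\int_\Omega\rho=\sum_j\frac{q_j}{a_j}\ \text{ and }\ \gamma_\rho\ge0 .
\end{equation}
Necessity is Jensen's inequality. Conversely, these conditions say that the distribution of $\rho$ precedes $\sum_jq_j\delta_{1/a_j}$ in the convex order. By Strassen's theorem \cite{S}, the first measure is then carried to the second by a Markov kernel $\pi$ such that $\pi(t,\cdot)$ has mean $t$. We take $\theta_j(x)=\pi(\rho(x),\{1/a_j\})$.

We also record an identity. If $\rho$ and $\sigma$ belong to a solution of \eqref{T} for $f$, then $V(f)=\int\rho|\sigma|^2$ and $\dual fv=\int\sigma\cdot\nabla v$. Hence, for $\tilde\rho\in\rho(\lT)$ and $v\in H^1_0$,
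\begin{equation}\label{excess}
V(f)-2\dual fv+\int_\Omega\frac{|\nabla v|^2}{\tilde\rho}=\int_\Omega\frac{|\nabla v-\tilde\rho\sigma|^2}{\tilde\rho}+\int_\Omega(\rho-\tilde\rho)|\sigma|^2 .
\end{equation}
The last integral is nonnegative by (P2).

\begin{proof}[Proof of Theorem \ref{tm:single}(a)]
We apply Section 3 with $E=E_T$. By Lemma \ref{lem:stable} and Remark \ref{rem:zero}, it is enough to consider a source $f$ that is stable in $X$ and has $\sigma=\sigma_f\ne0$ a.e. Let $\theta$ solve \eqref{T}, with state $u$, and put $\rho=\rho(\theta)$. Suppose that $\theta$ is not classical.

\emph{Step 1: choice of the amplitudes.} Jensen's inequality is now strict for some $t$, so $\gamma_\rho\not\equiv0$. There is a number $\rho_*$ in the essential range of $\rho$ with $\gamma_\rho(\rho_*)>0$. Otherwise $\int(\rho-t)_+$ would be affine on each component of the bounded open set $\{\gamma_\rho>0\}$, and $\gamma_\rho$ would be convex there and vanish at the endpoints, which is impossible.

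Choose $\ell>0$ such that $\gamma_\rho>2\ell|\Omega|$ on $I=[\rho_*-2\ell,\rho_*+2\ell]$. Take $h\in C_c^\infty((\rho_*-\ell,\rho_*+\ell);[0,1])$ with $h(\rho_*)=1$. Since $\sigma\ne0$ a.e., there are $p\ne0$ and $k\in C_c^\infty(B(p,|p|/4);[0,1])$ such that $h(\rho)k(\sigma)$ is not a.e.\ zero. Put $e=p/|p|$. We can then choose $\eta_1,\eta_2\in C_c^\infty(\Omega;[0,1])$ with disjoint supports, and $\delta>0$, such that
\begin{equation}\label{gain}
\ell a_1\|\eta_l\,h(\rho)k(\sigma)\,\partial_eu\|_2>4\delta,\qquad l=1,2 .
\end{equation}
By stability there is $r>0$ for which $U(B_X(f,2r))$ has diameter at most $\delta$.

\emph{Step 2: passage to a smooth source.} Let $f'\in X\cap C^\infty(\Omega)$, and let $\rho',u',\sigma'$ belong to any solution of \eqref{T} for $f'$. As $f'\to f$ in $X$, we have $u'\to u$ in $H^1_0$ by stability, and $\sigma'\to\sigma$ in $L^2$. Since $\sigma\ne0$ a.e., it follows that $\rho'\to\rho$ in measure. We fix $f'$ with $\|f'-f\|_X<r$ such that \eqref{gain} holds for $\rho',u',\sigma'$, and $\gamma_{\rho'}>\ell|\Omega|$ on $I$.

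Put $\varphi_l=\eta_lh(\rho')k(\sigma')$. The field $\varphi_l\nabla u'$ is the product of $\eta_lk(\sigma')\in H^1\cap L^\infty$ and $\rho'h(\rho')\sigma'$. Its curl is in $L^2$, by Lemma \ref{lem:flux}(i) and the compact support of $k$. Lemma \ref{lem:lam} therefore provides functions $\psi_\eps^l$ and $\nu_\eps^l$, $l=1,2$.

\emph{Step 3: a competitor with small defect.} For each $\eps$ choose real numbers $t_1,t_2$ with $\max(|t_1|,|t_2|)=\ell a_1$ and $\sum_lt_l\int\rho'\nu_\eps^l\varphi_l=0$. Set
\[
z_\eps=t_1\psi_\eps^1+t_2\psi_\eps^2,\qquad\rho^\pm=\rho'\Big(1\pm\sum_lt_l\nu_\eps^l\varphi_l\Big).
\]
Then $\int\rho^\pm=\int\rho'$ and $|\rho^\pm-\rho'|\le\ell h(\rho')$. In particular, $\rho^\pm$ and $\rho'$ take values in $I$ wherever they differ. So $\gamma_{\rho^\pm}=\gamma_{\rho'}$ outside $I$, while $\gamma_{\rho^\pm}\ge\gamma_{\rho'}-\ell|\Omega|>0$ on $I$. By \eqref{major}, both $\rho^+$ and $\rho^-$ lie in $\rho(\lT)$, and (P2) gives $\int(\rho'-\rho^+)|\sigma'|^2=0$. Moreover
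\[
\nabla(u'+z_\eps)-\rho^+\sigma'=\sum_lt_l\big(\nabla\psi_\eps^l-\nu_\eps^l\varphi_l\nabla u'\big).
\]
From \eqref{excess} and \eqref{lam1} we conclude that
\[
D(f',u'+z_\eps)\le C_0\eps^2
\]
for small $\eps$, with $C_0$ independent of $\eps$. On the other hand, the two terms of $z_\eps$ have well separated supports. By \eqref{lam2} and \eqref{gain} we can thus fix $\kappa>0$ so that
\[
n_\eps:=\|\nabla(z_\eps*\omega_{\kappa\eps})\|_2\ge2\delta\quad\text{for all small }\eps .
\]

\emph{Step 4: perturbation of the source.} For a fixed $\lambda>0$ let
\[
g_\eps=-\lambda\eps^2\Delta(z_\eps*\omega_{\kappa\eps}*\omega_{\kappa\eps}).
\]
These are smooth functions supported in a fixed compact subset of $\Omega$. As $|z_\eps|\le C\eps$, they satisfy $\|g_\eps\|_\infty\le C\lambda\eps$ and $\|\nabla g_\eps\|_\infty\le C\lambda$. Since $X$ is subcritical, $\|g_\eps\|_X<r$ for small $\eps$. Furthermore $\dual{g_\eps}{z_\eps}=\lambda\eps^2n_\eps^2$ and $\|g_\eps\|_{-1}\le\lambda\eps^2n_\eps$. Inequality \eqref{defect} with $v=u'+z_\eps$ now gives
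\[
4\lambda\delta^2\le2\lambda n_\eps(n_\eps-\delta)\le C_0 .
\]
Since $\lambda$ is arbitrary, this is a contradiction.

\emph{Step 5: conclusion.} All solutions of \eqref{T} are classical, so by convexity there is exactly one, $\chi$, and \eqref{C} is solvable. Let $(\chi_n,A_n)$ be a maximizing sequence of \eqref{C}, with states $u_n$. By (P1), $\chi_n\to\chi$ weakly-$*$, and hence in $L^1$. For $v=u_n$ and $\tilde\rho=\rho(\chi_n)$, the left side of \eqref{excess} is at most $V(f)-J(A_n)$. Therefore $\nabla u_n-\rho(\chi_n)\sigma\to0$ in $L^2$, and $u_n\to u$ in $H^1_0$.
\end{proof}

\begin{remark}
The proof of Theorem \ref{tm:single} relies on the equivalence of \eqref{A} and \eqref{T}, which fails in general for $m>1$. For several state equations we obtain generic well-posedness only in $H^{-1}$, and we do not know the corresponding threshold.
\end{remark}

\section{Constant Source and Radial Symmetry}

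The preceding results say nothing about an individual source. For the constant source, which models the torsion of a rod, we can list all the domains with a classical solution.

\begin{theorem}\label{tm:radial}
Let $m=1$, $f=1$ and $N\ge3$, and let $\Omega$ have Lipschitz boundary. Then \eqref{C} has a solution if and only if $\Omega$ is a ball or an annulus $\{r_1<|x-x_0|<r_2\}$.
\end{theorem}

We shall use the following theorem of Reichel \cite{R}; see also \cite{Si}. Let $O=O_0\setminus\overline{O_1}$ be connected, where $O_1\Subset O_0$ are smooth bounded domains. Suppose that $v\in C^2(\overline O)$ solves $\Delta v+g(v)=0$, with $g$ Lipschitz and of arbitrary sign. Suppose also that $v=0$ on $\partial O_0$, $v=a$ on $\partial O_1$, $0<v<a$ in $O$, and that the normal derivative of $v$ is constant on each of $\partial O_0$ and $\partial O_1$. Then $O$ is an annulus and $v$ is radial. Without the condition $0<v<a$ the conclusion can fail \cite{KS}. In our problem this condition will be supplied by the second material, in which the flux cannot vanish.

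\begin{proof}
If $\Omega$ is a ball or an annulus centred at the origin, the uniqueness in (P2) makes $\sigma=\sigma_f$ radial, as in \cite[Section 5]{GIV}. Thus, for some constant $C$,
\begin{equation}\label{radflux}
\sigma=\Big(Cr^{1-d}-\frac rd\Big)\frac xr,\qquad r=|x| .
\end{equation}
The level sets of $|\sigma|$ are null, so by (P3) the solution of \eqref{T} is classical.

Conversely, suppose that \eqref{T} has a classical solution, with state $u$. By the De Giorgi--Nash theory and the strong maximum principle, $u$ is continuous on $\overline\Omega$, positive in $\Omega$ and zero on $\partial\Omega$. By Lemma \ref{lem:flux}, $\curl\sigma=0$. Since $\dv\sigma=-1$, the field $\sigma$ is harmonic, and $\Delta|\sigma|^2=2|\nabla\sigma|^2>0$. So $|\sigma|^2$ is analytic and nonconstant, and its level sets are null. By (P3), material $j$ occupies $\{c_j<|\sigma|<c_{j-1}\}$ up to a null set. As $N\ge3$, we have $c_1>c_2>0$. The sets $\Gamma_1$ and $\Gamma_2$ are disjoint and closed in $\Omega$, and they are nonempty because $\Omega$ is connected.

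\emph{Step 1: the interfaces.} Let $x_0\in\Gamma_k$, $k\in\{1,2\}$. Take an analytic coordinate box around $x_0$ whose last coordinate is a potential $w$ of $\sigma$, with $w(x_0)=0$. By Lemma \ref{lem:leaf} and analytic continuation, $|\sigma|=c_k$ on every level surface of $w$ in the box that meets $\Gamma_k$. Such surfaces cannot accumulate at $\{w=0\}$, because $|\sigma|^2$ is analytic and nonconstant. After shrinking the box, its halves $\{w>0\}$ and $\{w<0\}$ therefore miss $\Gamma_k$. Being connected, each half meets only one of the sets $\{|\sigma|>c_k\}$ and $\{|\sigma|<c_k\}$. Since $x_0\in\Gamma_k$, they meet different ones. Hence $\Gamma_k=\{w=0\}$ in the box.

So $\Gamma_k$ is an analytic hypersurface orthogonal to $\sigma$. On each of its components $u$ equals a positive constant, and therefore each component is compact.

\emph{Step 2: a ring filled by the second material.} Choose an arc in $\Omega$ from $\Gamma_1$ to $\Gamma_2$ whose interior misses both sets. Let $O$ be the component of $\Omega\setminus(\Gamma_1\cup\Gamma_2)$ that contains this interior. Neither $|\sigma|-c_1$ nor $|\sigma|-c_2$ changes sign in $O$. Looking at the ends of the arc, we find that
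\[
0<c_2\le|\sigma|\le c_1\quad\text{and}\quad a_2\nabla u=\sigma\quad\text{in }O .
\]
Let $\Sigma$ be the component of $\Gamma_1$ on which the arc starts, and let $u=t_1$ on $\Sigma$. A one-sided collar of $\Sigma$ lies in $O$. The field $a_2\sigma/|\sigma|^2$ is bounded in $O$ and smooth near $\overline O\cap\Omega$. Its forward or backward flow moves $\Sigma$ through compact hypersurfaces $\Sigma_t\subset O\cap\{u=t\}$, for $t$ in a maximal open interval with endpoints $t_1$ and $t_2$. As $t\to t_2$, they converge uniformly to a compact connected set $\Sigma'\subset\overline O\cap\{u=t_2\}$.

If $t_2=0$, then $\Sigma'\subset\partial\Omega$. If $t_2>0$, then $\Sigma'\subset\Omega$ is still an image of $\Sigma$ under the flow, and by continuity it is a hypersurface orthogonal to $\sigma$. By maximality it meets $\Gamma_1\cup\Gamma_2$, and by Step 1 it is then a component of $\Gamma_1$ or of $\Gamma_2$. In either case $\Sigma'$ misses $O$. The union of the $\Sigma_t$ is thus open and closed in $O$, and equals $O$. Hence $\partial O=\Sigma\cup\Sigma'$. Since $\partial O$ meets $\Gamma_2$, we must have $\Sigma'\subset\Gamma_2$.

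\emph{Step 3: symmetry.} By the Jordan--Brouwer theorem, $O=O_0\setminus\overline{O_1}$ with $O_1\Subset O_0$. In $O$ we have $-a_2\Delta u=1$, and $u$ lies strictly between $t_1$ and $t_2$. Moreover $u|_O$ is smooth up to $\partial O$, with $a_2|\nabla u|=c_1$ on $\Sigma$ and $a_2|\nabla u|=c_2$ on $\Sigma'$. Reichel's theorem applies to $u$ or to $-u$, after adding a constant. So $O$ is an annulus, which we centre at the origin, and \eqref{radflux} holds in $O$. By analytic continuation it holds in the connected set $\Omega\setminus\{0\}$.

As $\rho$ is a function of $|\sigma|$, integrating $\nabla u=\rho\sigma$ gives a continuous function $\Upsilon$ on $(0,\infty)$ with $u(x)=\Upsilon(|x|)$ in $\Omega\setminus\{0\}$. Since $u=0$ on $\partial\Omega$, the set $\Omega\setminus\{0\}$ is open and closed in $\{x\ne0:\Upsilon(|x|)>0\}$. It therefore equals $\{r_1<|x|<r_2\}$ for some $r_2>r_1\ge0$. A punctured ball is not a Lipschitz domain, so $\Omega$ is a ball or an annulus.
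\end{proof}

\section{Examples}

\subsection{Sources Close to a Constant on a Square}

Let $\Omega$ be a square, and take three materials in arbitrary positive amounts. By Theorem \ref{tm:radial} there is no classical solution for $f=1$. By Theorem \ref{tm:single}(b) there is none for an open dense set of sources in $C^1(\overline\Omega)$.

Now fix any $\gamma\in(0,1)$. By Theorem \ref{tm:single}(a), every neighbourhood of $1$ in $c^{0,\gamma}(\overline\Omega)$ contains a residual subset of sources for which the optimal proportion is unique and classical. By part (b), these designs generically violate \eqref{nik} for every $s\in[0,\gamma)$. In particular they have infinite perimeter, so they lie outside the classes of shapes in which shape derivative methods operate.

\subsection{Two Materials on a Non-Radial Ring}

We show that Theorem \ref{tm:radial} fails for $N=2$. Let $\Gamma$ be a closed analytic convex hypersurface that is not a sphere, and assume that the sum $H$ of its principal curvatures is positive. Let $r$ be the signed distance from $\Gamma$, positive outside. For $c>0$ the Cauchy--Kovalevskaya theorem gives a solution of
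\[
-\Delta w=1,\qquad w=0\ \text{ and }\ \partial_rw=c\ \text{ on }\Gamma .
\]
It is affine in $c$, so it is defined in a neighbourhood of $\Gamma$ independent of $c$. With $r=ct$ and $|t|\le3$, Taylor expansion gives
\begin{align*}
c^{-2}w&=t-\tfrac12t^2+cH\big(\tfrac16t^3-\tfrac12t^2\big)+O(c^2),\\
c^{-2}|\nabla w|^2&=(1-t)^2+cH(1-t)(t^2-2t)+O(c^2),
\end{align*}
with remainders estimated in $C^2$. Fix a small $c$. Along each normal line, $w$ is strictly concave and vanishes at $t=0$ and at $t_*=2-\frac23cH+O(c^2)$. The function $c^{-2}|\nabla w|^2$ is strictly convex, equals $1$ at $t=0$, and equals $1-\frac43cH+O(c^2)<1$ at $t_*$. So $|\nabla w|>c$ for $t<0$, and $|\nabla w|<c$ for $0<t\le t_*$ and slightly beyond.

For small $\delta>0$ put $u=\delta+w/a_1$ where $r\le0$, and $u=\delta+w/a_2$ where $r\ge0$. Let $\Omega=\{|t|<3,\ u>0\}$, which is a ring-shaped domain with analytic boundary. Place the first material in $\Omega\cap\{r<0\}$ and the second in $\Omega\cap\{r>0\}$, and let $q_1,q_2$ be the volumes of these sets. The state for $f=1$ is $u$, and the flux is $\nabla w$. Its modulus is larger than $c$ in the first material and smaller than $c$ in the second. By (P2) this classical design is optimal. If $\Omega$ were an annulus, the flux would be radial, and $\Gamma=\Omega\cap\{|\nabla w|=c\}$ would be a sphere. Hence $\Omega$ is neither a ball nor an annulus.

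\end{document}
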